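# Time-Varying Codes Achieve the Optimal Error Exponent for Parallel Iterative Linear Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $k$ linear inverse problems are solved iteratively on $n$ workers of unequal speeds, the accuracy at a deadline is limited by the stragglers. Yang, Grover and Kar showed that coding the inputs gives an error exponent proportional to the speed of the $k$-th fastest worker. We raise this to the *average speed of the $k$ fastest workers*. In our scheme each worker keeps changing its coded input without restarting its iteration. The workers never communicate with one another, one code serves all speeds, deadlines and system matrices, and decoding amplifies errors only polynomially. The new exponent is optimal over matrices of a given norm, even for nonlinear deterministic algorithms that know the speeds and communicate for free. For $k\ge2$ and distinct speeds, the improvement in mean-squared error over the earlier algorithm is exponential in the deadline. A variant of the code attains, at any finite deadline and to any tolerance, the error of an even redistribution of the iterations of the $k$ fastest workers.

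**Index Terms:** Coded computing, stragglers, iterative linear solvers, convolutional codes, error exponents.

## I. Introduction

A parallel computation often has to wait for a few slow workers, called stragglers [2]. Coded computing reduces this delay by giving the workers redundant linear combinations of the tasks [3]. Yang, Grover and Kar [1] applied the idea to $k$ instances of a linear iteration $x\leftarrow Bx+Kr$, such as personalized PageRank. In their algorithm each of $n$ workers iterates on one fixed combination of the inputs, and the results at the deadline $T$ are decoded by weighted least squares. We call this a *static* code.

Let $v_{(1)}\le\dots\le v_{(n)}$ be the workers' times per iteration, and let $\rho$ be the spectral radius of $B$. The main asymptotic result of [1], Theorem IV.5, is that the mean-squared error (MSE) decays in $T$ with exponent at least

$$\frac{2}{v_{(k)}}\log\frac1\rho . \tag{1}$$

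This exponent gains nothing from the extra speed of the $k-1$ fastest workers. The loss looks unavoidable, because iterations are sequential and a fast worker never sees the iterate of a slow one. We show that it can be avoided, and obtain the exponent

$$2\nu\log\frac1\rho,\qquad \nu:=\frac1k\sum_{j=1}^k\frac1{v_{(j)}} . \tag{2}$$

A small example shows how. Take two problems and two workers, and group the iterations into epochs of length $b$. Let $u_s$ and $u_s'$ be the changes of the two uncoded iterates during epoch $s$. They are of order $\|B^{bs}\|$. Suppose that the slow worker completes one epoch and the fast worker three. The slow worker runs the first problem and reports $u_0$. The fast worker starts with the second problem, and after one epoch adds the first problem on top of it. It reports

$$u_0',\qquad u_1'+u_0,\qquad u_2'+u_1 .$$

From the four reports we obtain $u_0'+u_1'$ exactly, and $u_0+u_1$ up to the term $u_2'$. That term is of the same order as the error left after two epochs. Thus three epochs at one worker and one at the other give both problems the accuracy of two.

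We construct one code that balances the work in this way for every pattern of speeds (Theorems III.1 and IV.2). We prove that (1) is the exact exponent of the algorithm of [1] when the speeds are distinct, so the improvement is over that algorithm and not only over its analysis. We also prove a matching converse (Theorem IV.3).

To our knowledge, (1) has not been improved in the later literature. Substitute decoding [4] also uses time-varying generator matrices, but it splits a single system among the workers and communicates at every iteration. PolyLin [5] solves a single system in one round by coding the matrix, with the number of iterations fixed in advance. Several codes exploit the partial work of stragglers in matrix multiplication [6]–[8], and convolutional codes have been used there for numerical stability [9]. In those problems no subtask needs the output of another. For sequential jobs, the rate $\nu$ is familiar from preemptive scheduling on uniform machines [10], where it is reached by moving jobs between machines of known speeds. Our code needs neither migration nor knowledge of the speeds.

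Several of our tools have precedents. The invertibility of our decoding matrix is closely related to Rosenbrock's theorem [11] and to maximum-distance-profile convolutional codes [12]. We prove it by Hermite interpolation, which also underlies universally decodable matrices [8]. One long Krylov sequence is used to simulate a block of shorter ones in [13], and [14] gives exponential bounds on the conditioning of random block Krylov matrices of a symmetric matrix. We need a polynomial bound for a nilpotent shift. Its proof uses a Bezoutian kernel [15] and differentiates a block Toeplitz determinant with respect to its symbol, in the spirit of [16]. The converse uses a resisting oracle [17]; see [18] for recent lower bounds for a single system. The finite-deadline variant uses the scaling device of approximate bilinear algorithms [19], which appears in coded matrix multiplication in [20].

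The contributions of this paper are:

- a code that attains (2) for all $n\ge k$, with polynomial error amplification;
- a converse that matches it up to a polynomial factor in $T$ and allows free communication;
- a finite-deadline result that improves the MSE bound of [1] for normal $B$ and beats replication without a heavy-tail assumption;
- a proof that non-communicating linear schemes need both changing inputs and several reports per worker to exceed (1) in the worst case.

## II. System Model and Problem Formulation

### A. Iterative Solution of Parallel Linear Systems

Let $R=[r_1,\dots,r_k]$ be the matrix of inputs. The uncoded iteration is

$$X^{(l+1)}=BX^{(l)}+KR,$$

where $B\in\mathbb R^{N\times N}$ has spectral radius $\rho<1$. Let $X^*$ be its fixed point and put $E_0=X^{(0)}-X^*$, so that $X^{(l)}-X^*=B^lE_0$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Put $\beta=\sup_{l\ge0}\|B^l\|$, which is finite and at least $1$.

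The MSE of an estimate $\hat X$ is $\mathbb E\|\hat X-X^*\|_F^2$, with the code and the iteration counts held fixed. For MSE comparisons we use the input model of [1].

**Assumption 1.** The columns of $E_0$ are i.i.d. with mean zero and positive definite covariance $C_E$, and $\rho>0$.

The MSE of one uncoded problem after $l$ iterations is then

$$c(l)=\operatorname{tr}\big(B^lC_E(B^\top)^l\big)>0 .$$

By Gelfand's formula, $l^{-1}\log c(l)\to2\log\rho$.

### B. Workers and Deadlines

There are $n\ge k$ workers. Worker $i$ completes $l_i$ iterations by the deadline. Order these counts as $l_{(1)}\ge\dots\ge l_{(n)}$ and put

$$\bar l=\frac1k\sum_{j=1}^k l_{(j)} .$$

**Assumption 2.** A product with $B$ takes time $v_i>0$ at worker $i$, so that $l_i=\lfloor T/v_i\rfloor$.

In [1] the quotient is rounded up, which changes no exponent. The cost of operations other than products with $B$ is discussed in Section V.

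### C. Static Codes

Fix a real $k\times n$ matrix $G$ with columns $g_i$ of norm at most $1$, any $k$ of which are linearly independent. The proof of (1) in [1] also relies on this independence. Let $\sigma\in(0,1]$ be the least singular value among the $k\times k$ submatrices of $G$.

In the algorithm of [1], worker $i$ iterates on the input $Rg_i$ from the initial estimate $X^{(0)}g_i$. If $Y$ collects the final iterates, the output is

$$\hat X^\top=(G\Lambda^{-1}G^\top)^{-1}G\Lambda^{-1}Y^\top,\qquad \Lambda=\operatorname{diag}(c(l_1),\dots,c(l_n)).$$

Under Assumption 1, Theorem III.1 of [1] states that

$$\mathrm{MSE}_{\rm static}\le\|G\|^2\operatorname{tr}\big[(G\Lambda^{-1}G^\top)^{-1}\big]. \tag{3}$$

## III. Time-Varying Coded Computing of Linear Inverse Problems

### A. The Algorithm

Draw independent vectors $\xi_{i,t}$, uniform on $[-1,1]^k$, for $1\le i\le n$ and $t\ge0$. The *code* is the family

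$$g_{i,t}=\mathbf 1_{\{t=0\}}\,g_i+\frac{\sigma}{4k(t+1)^2}\,\xi_{i,t}. \tag{4}$$

It is drawn once, and does not depend on $B$, the inputs, the speeds or the deadline.

A *profile* $(S,m)$ of depth $D\ge1$ consists of a set $S$ of $k$ workers and integers $m_i\ge0$, $i\in S$, whose sum is $L:=kD$.

> **Algorithm 1: Time-varying coded linear solver**
>
> **Input:** $R$, $X^{(0)}$, the code (4), and an epoch length $b\ge1$.
>
> **Encoding and parallel computing.** Worker $i$ starts with $r=0$ and $y=0$. In epoch $t=0,1,2,\dots$ it does the following.
> 1. Set $r\leftarrow r+Rg_{i,t}$ and $y\leftarrow y+X^{(0)}g_{i,t}$.
> 2. Perform $b$ iterations $y\leftarrow By+Kr$.
> 3. Report $d_{i,t}$, the change in $y$ during step 2.
>
> **Decoding.** Let $S$ consist of $k$ workers with the largest $l_i$, and put $D=\big\lfloor\frac1k\sum_{i\in S}\lfloor l_i/b\rfloor\big\rfloor$. If $D=0$, output $X^{(0)}$. Otherwise choose a profile $(S,m)$ of depth $D$ with $m_i\le\lfloor l_i/b\rfloor$, and solve
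> $$\sum_{s=0}^{\min(t,D-1)}\hat U_s\,g_{i,t-s}=d_{i,t}\qquad(i\in S,\ 0\le t<m_i) \tag{5}$$
> for the $N\times k$ matrices $\hat U_0,\dots,\hat U_{D-1}$. Output $\hat X=X^{(0)}+\sum_{s<D}\hat U_s$.

Let $U_s=X^{(b(s+1))}-X^{(bs)}$ be the change of the uncoded iterates in epoch $s$. By linearity, each addition in step 1 starts a further coded copy of the uncoded iteration inside the same vector $y$. Hence

$$d_{i,t}=\sum_{s=0}^tU_s\,g_{i,t-s}. \tag{6}$$

The reports are therefore a convolutional encoding of $U_0,U_1,\dots$, and the decoder treats the terms with $s\ge D$ as noise. The depth satisfies

$$\bar l-2b<bD\le\bar l . \tag{7}$$

### B. Bounds on the Decoding Error

The next theorem says that, up to a polynomial factor, all $k$ problems receive $bD$ iterations. It needs neither assumption of Section II.

**Theorem III.1.** Almost surely, (5) has a unique solution for every profile. The following bounds hold simultaneously for all $N$, all $B$ with $\rho<1$, and all $K$, $R$, $X^{(0)}$ and $b$.

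(a) For a fixed profile and $\delta\in(0,1]$, with probability at least $1-\delta$ over the code,

$$\|\hat X-X^*\|_F\le\frac{2^{16}\beta L^{30}}{(\sigma\delta)^2}\,\|B^{bD}E_0\|_F .$$

(b) For almost every code there is a constant $C$, depending only on the code, such that for every profile

$$\|\hat X-X^*\|_F\le C\beta L^{2k+32}\,\|B^{bD}E_0\|_F . \tag{8}$$

Moreover, errors in the reports of total Frobenius norm $\varepsilon$ change $\hat X$ by at most $CL^{2k+32}\varepsilon$ in Frobenius norm.

*Proof overview.* The complete proof is in Sections VII-A and VII-B. The matrix of (5) is square and consists of Toeplitz blocks of unequal heights, and the task is to bound its inverse. Its determinant is a nonzero polynomial in the code coefficients. At a random point, the first two derivatives of this polynomial exceed its value by at most a polynomial factor. A residue identity shows that these derivatives control every entry of the inverse. ∎

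We have not optimized the powers of $L$. From now on we fix a code for which (5) is always uniquely solvable and (b) holds.

## IV. Comparison with Static Codes, Replication and Coordinated Schemes

### A. Comparison before a Finite Deadline

In exact arithmetic the polynomial factor in (8) can be removed. The *code with gain* $\lambda\ge1$ uses $b=1$ and the vectors $\lambda^tg_{i,t}$. Let $\hat c$ be the piecewise linear interpolation of $c$.

**Theorem IV.1.** Suppose Assumption 1 holds. For every $l_{\max}$ and $\varepsilon>0$ there is a gain $\lambda$ such that, for all counts $l_1,\dots,l_n\le l_{\max}$, a linear decoder achieves

$$\big|\mathrm{MSE}-k\,\hat c(\bar l)\big|\le\varepsilon . \tag{9}$$

If $c$ is convex, then

$$k\,\hat c(\bar l)\ \le\ \sum_{j=1}^kc(l_{(j)})\ \le\ \|G\|^2\operatorname{tr}\big[(G\Lambda^{-1}G^\top)^{-1}\big]. \tag{10}$$

If $B$ is normal, then $c$ is strictly convex, and the first inequality is strict whenever $l_{(1)}-l_{(k)}\ge2$.

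*Proof.* See Section VII-C. ∎

The quantity $k\hat c(\bar l)$ is the MSE obtained by dividing $k\bar l$ iterations as evenly as possible among the $k$ problems. The right side of (10) is the bound (3).

**Corollary IV.1.** Suppose Assumption 1 holds and $B$ is normal. Let the $l_i$ be i.i.d. and independent of the inputs, with a fixed bounded distribution whose support contains two values at distance at least $2$. Let $n\to\infty$ with $k/n\to1$. With suitable gains, and with the MSE also averaged over the $l_i$,

$$\liminf_{n\to\infty}\frac{\mathrm{MSE}_{\rm replication}-\mathrm{MSE}}{n}\ \ge\ \mathbb E\,c(l_1)-\hat c(\mathbb E\,l_1)\ >\ 0 .$$

*Proof.* Replication leaves at least $2k-n$ problems with a single worker, so its MSE is at least $(2k-n)\,\mathbb E c(l_1)$. The function $\hat c$ is bounded, continuous and decreasing, and $\bar l\ge n^{-1}\sum_il_i$. The law of large numbers gives $\limsup\mathbb E\hat c(\bar l)\le\hat c(\mathbb El_1)$. Now apply (9) with $\varepsilon=1$. Jensen's inequality is strict because $\hat c$ is not affine on the convex hull of the support. ∎

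For comparison, Theorem IV.4 of [1] guarantees an advantage over replication of order $n-k=o(\sqrt n)$, under a heavy-tail condition on $c(l_1)$. The advantage here has order $n$, even when $n=k$.

### B. Error Exponents as the Deadline Grows

**Theorem IV.2 (Main theorem).** Suppose Assumptions 1 and 2 hold. For any epoch length $b=o(T)$, and in particular for any constant $b$, Algorithm 1 satisfies

$$\liminf_{T\to\infty}-\frac1T\log\mathrm{MSE}\ \ge\ 2\nu\log\frac1\rho . \tag{11}$$

If the $v_i$ are distinct, then the algorithm of [1] satisfies

$$\lim_{T\to\infty}-\frac1T\log\mathrm{MSE}_{\rm static}=\frac2{v_{(k)}}\log\frac1\rho . \tag{12}$$

In that case, for $k\ge2$, the ratio $\mathrm{MSE}_{\rm static}/\mathrm{MSE}$ grows at least exponentially in $T$.

*Proof.* By (7), $bD/T\to\nu$ and $L=O(T)$. By (8),

$$\mathrm{MSE}\le C^2\beta^2L^{4k+64}\,k\,c(bD),$$

which gives (11). Equation (12) is proved in Section VII-D. For distinct speeds and $k\ge2$, we have $\nu>1/v_{(k)}$. ∎

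For example, take many workers with speeds $1/v_i$ spread uniformly over $(0,1]$, and the rate $k/n=5/6$ used in the experiments of [1]. Then $1/v_{(k)}\to1/6$ and $\nu\to7/12$, so the exponent is multiplied by $3.5$.

### C. A Converse that Allows Communication

In a *coordinated scheme*, an idle worker may at any time submit any vector for multiplication by $B$. Worker $i$ obtains the product after time $v_i$, and it is immediately known to everyone. The speeds and the deadline are known in advance, and all other computation is free. We take $K=I$ and $X^{(0)}=0$.

Such a scheme is *linear* if every submitted vector and every output is a linear combination of the inputs and the completed products. Its coefficients and schedule may depend on $B$, $C_E$, the speeds, $T$ and independent randomness, but not on the inputs. Replication, the algorithm of [1] and Algorithm 1 are all linear. Put $J=\sum_i\lfloor T/v_i\rfloor$.

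**Theorem IV.3.** Let $0<\gamma<1$ and $N\ge2k+2J$.

(a) Let $R$ have orthonormal columns. For every deterministic coordinated scheme that accesses $B$ only through the products, there is a matrix $B$ with $\|B\|=\gamma$ on which

$$\|\hat X-X^*\|_F^2\ge k\,\gamma^{2\nu T+2}.$$

(b) Let $B$ be $\gamma$ times the cyclic shift, which is the PageRank iteration matrix of a directed cycle. Let the solutions be i.i.d. with mean zero and covariance $I/N$. Then every linear coordinated scheme has

$$\mathrm{MSE}\ge\frac{1-\gamma}{1+\gamma}\,k\,\gamma^{2\nu T+2}.$$

*Proof overview.* At most $k$ products that yield new directions can be in progress at once, so at most $k\nu T$ are completed. Each accounts for one factor $\gamma$ in a $k\times k$ determinant that controls the error. See Section VII-E for the complete proof. ∎

If $\|B\|\le\gamma$, then $\beta=1$. For constant $b$, (7) and (8) then give

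$$\|\hat X-X^*\|_F^2=O\big(T^{4k+64}\gamma^{2\nu T}\big)\,\|E_0\|_F^2$$

uniformly in $N$ and $B$. In the setting of (a), $\|E_0\|_F\le\sqrt k/(1-\gamma)$. Hence **the minimax error exponent over matrices of norm at most $\gamma$ is exactly $2\nu\log(1/\gamma)$**. Algorithm 1 matches the worst-case error of any deterministic coordinated scheme if its deadline is extended by $O(\log T)$.

Algorithm 1 departs from [1] in two ways, and both are needed.

**Theorem IV.4.** In the setting of Theorem IV.3(b), consider a linear scheme in which each worker uses only the inputs and its own products. Suppose that either

(i) each worker uses only one fixed linear combination of the inputs, or

(ii) each worker returns only one vector to the decoder.

Then $\mathrm{MSE}\ge(1-\gamma^2)\,\gamma^{2T/v_{(k)}+2}$.

*Proof.* See Section VII-F. ∎

## V. Analyzing the Computation and Communication Costs

### A. Encoding and Decoding

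Each worker receives $KR$ and $X^{(0)}$ once. Encoding costs $O(kN)$ operations per epoch, whereas the $b$ iterations of the epoch cost $\Theta(bN^2)$ for dense $B$. The decoder inverts one $L\times L$ matrix and forms $k$ linear combinations of $L$ reports. This takes $O(L^3+kLN)$ operations, where $L\le k\bar l/b$, and needs no information about $B$ or $C_E$.

### B. Communication and Precision

Worker $i$ returns at most $l_i/b$ vectors, and it can send them in one message at the deadline. Theorem IV.2 allows any $b=o(T)$. If the deadline is known, the number of returned vectors can therefore grow arbitrarily slowly with $T$. The encoding and decoding costs are then $o(T)N$ for fixed $k$.

By Theorem III.1(b), the reports need only $O(\log T)$ more bits of precision than the output, for a fixed code. This does not extend to the code with gain, whose coefficients grow like $\lambda^t$.

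## VI. Conclusions

Coding across iterations lets workers share sequential work without exchanging messages. The resulting error exponent is set by the average speed of the $k$ fastest workers, and coordination cannot improve it in the worst case. This optimality is over matrices of a given norm. For narrower classes, such as symmetric matrices, the underlying iteration can itself be accelerated.

Our results are theoretical, and the powers in Theorem III.1 are too large to predict performance at short deadlines. It remains open whether the polynomial factor can be replaced by a constant while keeping the decoder stable.

## VII. Appendices

### A. Proof of Theorem III.1

Fix a profile and label its workers $1,\dots,k$. Let $\Gamma(w)=\sum_{t\ge0}\Gamma_tw^t$, where row $i$ of $\Gamma_t$ is $g_{i,t}^\top$. For a power series $u$ with coefficients in $\mathbb R^k$, let $\mathcal Au\in\mathbb R^L$ list the first $m_i$ coefficients of $(\Gamma u)_i$, for $i=1,\dots,k$.

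Let $\mathcal P$ be the $L$-dimensional space of vector polynomials of degree less than $D$, and let $A$ be the restriction of $\mathcal A$ to $\mathcal P$. This is the matrix of (5), which is solved separately in each of the $N$ coordinates. Polynomials and series carry the $\ell^2$ norm of their coefficients.

**Lemma VII.1.** As a polynomial in the entries of $\Gamma_0,\dots,\Gamma_{L-1}$, the determinant of $A$ is not identically zero.

*Proof.* It suffices to find one complex $\Gamma$ for which $A$ is injective. Let $\omega$ be a primitive $k$-th root of unity. Put $x_i(w)=\omega^i(1+w)^{1/k}$, and let the $(i,j)$ entry of $\Gamma(w)$ be $x_i(w)^{j-1}$. If $Au=0$, consider

$$p(x)=\sum_{j=1}^ku_j(x^k-1)\,x^{j-1},$$

which has degree less than $L$. We have $p(x_i(w))=(\Gamma u)_i=O(w^{m_i})$ and $x_i'(0)\ne0$. So $p$ vanishes to order at least $m_i$ at $\omega^i$. These orders sum to $L$, and hence $p=0$. The $k$ summands of $p$ have exponents in different classes modulo $k$, so $u=0$. ∎

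Thus $A$ is almost surely invertible, for all the countably many profiles at once. Define

$$\Pi=A^{-1}\mathcal A .$$

This is a projection onto $\mathcal P$, and it vanishes on multiples of $w^L$. The next lemma is proved in Section VII-B.

**Lemma VII.2.** With probability at least $1-\delta$, we have $\|\Pi\|\le2^{14}L^{29}/(\sigma\delta)^2$.

Fix one of the $N$ coordinates. Let $u(w)$ have the corresponding rows of $U_0,\dots,U_{L-1}$ as its coefficients. By (6), the decoder observes $\mathcal Au$ and computes $\Pi u$. Since $\Pi$ fixes the part of $u$ of degree less than $D$, summing over the coordinates gives

$$\sum_{s<D}\|\hat U_s-U_s\|_F^2\le\|\Pi\|^2\sum_{D\le s<L}\|U_s\|_F^2 .$$

For $s\ge D$ we have $U_s=(B^{b(s+1-D)}-B^{b(s-D)})B^{bD}E_0$, so $\|U_s\|_F\le2\beta\|B^{bD}E_0\|_F$. Also

$$\hat X-X^*=B^{bD}E_0+\sum_{s<D}(\hat U_s-U_s).$$

By the Cauchy–Schwarz inequality,

$$\|\hat X-X^*\|_F\le\big(1+2\beta\sqrt{DL}\,\|\Pi\|\big)\|B^{bD}E_0\|_F\le3\beta L\|\Pi\|\,\|B^{bD}E_0\|_F . \tag{13}$$

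With Lemma VII.2, this proves (a).

There are at most $\binom nk(L+1)^{k-1}$ profiles of depth $D$. Apply Lemma VII.2 to each with $\delta=L^{-k-1}$. The failure probabilities have a finite sum. By the Borel–Cantelli lemma, almost surely there is a constant $C'$ such that $\|\Pi\|\le C'L^{2k+31}$ for every profile. Now (13) gives (8).

Finally, (4) shows that on $|w|\le1$ the matrix $\Gamma(w)$ is within $(\sigma/4)(\pi^2/6)<\sigma/2$ of the transpose of a $k\times k$ submatrix of $G$. Hence $\|\Gamma(w)^{-1}\|\le2/\sigma$ there. Regard $y\in\mathbb R^L$ as a vector polynomial whose $i$-th entry has degree less than $m_i$. Then $A^{-1}y=\Pi(\Gamma^{-1}y)$, so $\|A^{-1}\|\le2\|\Pi\|/\sigma$. Errors of norm $\varepsilon$ in the reports change $\hat X$ by at most $\sqrt D\,\|A^{-1}\|\varepsilon$. This completes (b). ∎

### B. Proof of Lemma VII.2

*1) Derivatives of the determinant.* Let $f=\det A$. It is a polynomial of degree at most $L$ in the $k^2L\le L^3$ entries $\theta_\alpha$ of $\Gamma_0,\dots,\Gamma_{L-1}$. By (4), these entries are independent and have densities at most $2L^3/\sigma$.

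Let $p$ be a nonzero polynomial of degree at most $L$ in one variable. If $|p'(\theta)|>M|p(\theta)|$, then $\theta$ is within $L/M$ of a complex root of $p$. The set of such real $\theta$ has measure at most $2L^2/M$. For $p=0$ the set is empty.

Condition on all variables but one, and apply this to $f$ and to each of its first partial derivatives. There are at most $2L^6$ events, each of probability at most $4L^5/(\sigma M)$. Choose $M=8L^{11}/(\sigma\delta)$. With probability at least $1-\delta$ we have $f\ne0$ and

$$|\partial_\alpha f|\le M|f|,\qquad|\partial_\alpha\partial_{\alpha'}f|\le M^2|f|\qquad\text{for all }\alpha,\alpha'. \tag{14}$$

The rest of the proof is deterministic and assumes (14).

For $k\times k$ matrix polynomials $H,\tilde H$, acting by multiplication, define the following traces on $\mathcal P$:

$$\tau_1(H)=\operatorname{tr}(\Pi H),\qquad\tau_2(H,\tilde H)=\operatorname{tr}(\Pi H\Pi\tilde H).$$

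Replacing $\Gamma$ by $\Gamma+\epsilon\Gamma H+\tilde\epsilon\Gamma\tilde H$ multiplies $f$ by $\det(I+\epsilon\Pi H+\tilde\epsilon\Pi\tilde H)$. In this determinant the coefficient of $\epsilon$ is $\tau_1(H)$, and the coefficient of $\epsilon\tilde\epsilon$ is $\tau_1(H)\tau_1(\tilde H)-\tau_2(H,\tilde H)$.

Take $H=w^qE$ and $\tilde H=w^p\tilde E$, where $p,q\ge0$ and $E,\tilde E$ are matrix units. The absolute values of all coefficients in one column of $\Gamma$ sum to at most $k+1\le2L$. So (14) gives

$$|\tau_1(H)|,\ |\tau_1(\tilde H)|\le2LM,\qquad|\tau_2(H,\tilde H)|\le8L^2M^2 .$$

The product $H\tilde H$ is zero or has the same form as $H$. Therefore

$$|\tau_1(H\tilde H)-\tau_2(H,\tilde H)|\le10L^2M^2 . \tag{15}$$

*2) A kernel for the projection.* Applying $\Pi$ column by column, put

$$P(w)=w^DI-\Pi(w^DI).$$

This matrix polynomial is monic of degree $D$. Its columns lie in $\ker\mathcal A$, which is closed under multiplication by $w$. So, for a vector polynomial $u$, division with remainder has the form $u=P\tilde u+\Pi u$, with $\tilde u$ a vector polynomial.

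Since $\Pi(w^LI)=0$, we have $w^LI=P\tilde P$ for a matrix polynomial $\tilde P$. The polynomial $\det P$ is monic of degree $L$ and divides a power of $w$, so

$$\det P=w^L .$$

Also $P^{-1}=w^{-L}\tilde P$ is $O(w^{-D})$ at infinity. It is thus a Laurent polynomial with exponents in $[-L,-D]$. Define

$$\Phi(x,y)=P(x)P(y)^{-1},\qquad\Omega(x,y)=\frac{\Phi(x,y)-I}{x-y}=\frac{P(x)-P(y)}{x-y}\,P(y)^{-1}.$$

The kernel $\Omega$ is a polynomial of degree less than $D$ in $x$, and a Laurent polynomial in $y$. Below, each contour integral is counterclockwise around the origin and includes the factor $1/(2\pi\mathrm i)$. For every vector polynomial $u$,

$$(\Pi u)(x)=\oint\Omega(x,y)u(y)\,dy . \tag{16}$$

Indeed, for $u=P\tilde u$ the integrand is a polynomial in $y$, and both sides vanish. For $u\in\mathcal P$ the integrand is $u(y)/(y-x)+O(y^{-2})$ as $y\to\infty$, and the integral is $u(x)$.

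*3) A residue identity.* Taking traces in the monomial basis of $\mathcal P$, we obtain from (16)

$$\tau_1(H)=\oint\operatorname{tr}\big[P'(y)P(y)^{-1}H(y)\big]\,dy,$$

$$\tau_2(H,\tilde H)=\oint\!\!\oint\operatorname{tr}\big[\Omega(x,y)H(y)\Omega(y,x)\tilde H(x)\big]\,dy\,dx .$$

Use the contours $|y|=1$ and $|x|=2$. The last integrand is $(x-y)^{-2}$ times the trace of

$$-\Phi(x,y)H(y)\Phi(y,x)\tilde H(x)+\Phi(x,y)H(y)\tilde H(x)+H(y)\Phi(y,x)\tilde H(x)-H(y)\tilde H(x).$$

The third and fourth terms give integrands that are holomorphic in $|y|\le1$, so they contribute zero. The second term is a polynomial in $x$. Its contribution to the $x$-integral is therefore its derivative at $x=y$, namely

$$\operatorname{tr}[P'P^{-1}H\tilde H](y)+\operatorname{tr}[H\tilde H'](y).$$

This integrates in $y$ to $\tau_1(H\tilde H)$.

Put $\psi(x,y)=\operatorname{tr}[\Phi(x,y)E\,\Phi(y,x)\tilde E]$. For $p,q\ge0$ we have shown that

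$$I_{p,q}:=\oint\!\!\oint\frac{\psi(x,y)\,x^py^q}{(x-y)^2}\,dy\,dx=\tau_1(H\tilde H)-\tau_2(H,\tilde H).$$

By (15), $|I_{p,q}|\le10L^2M^2$. In addition $I_{-1,q}=0$, because that integrand is holomorphic in $|x|\ge2$ and is $O(x^{-3})$ at infinity.

*4) Bounding $\Phi$.* In each variable, $\psi$ contains one factor $P$ and one factor $P^{-1}$. Hence

$$\psi(x,y)=\sum_{0\le p,q\le L}\psi_{p,q}\,x^{-p}y^{-q}.$$

Expanding $(x-y)^2$ shows that, for $p\ge0$ and $q\ge1$,

$$|\psi_{p,q}|=|I_{p+1,q-1}-2I_{p,q}+I_{p-1,q+1}|\le40L^2M^2 .$$

The terms with $q=0$ cancel in $\psi(x,y)-\psi(x,x)$, and $\psi(x,x)=\operatorname{tr}(E\tilde E)\in\{0,1\}$. So on the torus $|x|=|y|=1$,

$$|\psi(x,y)|\le1+2L(L+1)\cdot40L^2M^2\le161L^4M^2 .$$

As $E$ and $\tilde E$ range over the matrix units, $\psi(x,y)$ ranges over all products of an entry of $\Phi(x,y)$ with an entry of $\Phi(y,x)$. On the torus, $|\det\Phi(y,x)|=|y/x|^L=1$. By Hadamard's inequality, some entry of $\Phi(y,x)$ has modulus at least $k^{-1/2}\ge1/L$.

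Every entry of $\Phi(x,y)$ therefore has modulus at most $161L^5M^2$ on the torus. It follows that every Laurent coefficient of an entry of $I-\Phi$ has modulus at most $162L^5M^2$.

*5) Bounding $\Pi$.* By (16), the matrix entries of $\Pi$ are coefficients of entries of $\Omega$. For $|x|<|y|$,

$$\Omega(x,y)=(I-\Phi(x,y))\sum_{j\ge0}x^jy^{-j-1}.$$

Only nonnegative powers of $x$ occur in $\Phi$, and $\Omega$ has degree less than $D$ in $x$. So each entry of $\Pi$ is a sum of at most $D$ coefficients of $I-\Phi$. The matrix of $\Pi$ has $L$ rows and at most $kL$ nonzero columns. Thus

$$\|\Pi\|\le L\sqrt k\cdot162DL^5M^2\le162L^7M^2\le\frac{2^{14}L^{29}}{(\sigma\delta)^2}.\qquad∎$$

### C. Proof of Theorem IV.1

Let $S$ consist of $k$ workers with the largest counts. Write $k\bar l=kD+r$ with integers $D\ge0$ and $0\le r<k$. Index their reports by the $kD+r$ pairs $(i,t)$ with $i\in S$ and $t<l_i$. Let $M_s$ be the matrix whose row $(i,t)$ is $g_{i,t-s}^\top$, or zero if $t<s$. By (6), the matrix $Z$ with columns $\lambda^{-t}d_{i,t}$ satisfies

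$$Z=\sum_{s<l_{\max}}\lambda^{-s}U_sM_s^\top . \tag{17}$$

If $D\ge1$, decreasing some counts gives a profile of depth $D$. Its decoding matrix is invertible, so $[M_0,\dots,M_{D-1}]$ has full column rank. Increasing some counts gives a profile of depth $D+1$, so $[M_0,\dots,M_D]$ has full row rank.

By the first fact, for each $s<D$ there is a matrix $W_s$ with $M_s^\top W_s=I$ and $M_{s'}^\top W_s=0$ for all other $s'<D$. The common kernel of $M_0^\top,\dots,M_{D-1}^\top$ has dimension $r$. By the second fact, $M_D^\top$ maps it injectively into $\mathbb R^k$. Let $Q$ be the orthogonal projection onto the image, which has rank $r$. Choose $W_D$ with columns in the common kernel and with $M_D^\top W_D=Q$.

The decoder outputs

$$\hat X=X^{(0)}+\sum_{s=0}^D\lambda^sZW_s .$$

By (17) and the bound $\|U_s\|_F\le2\beta\|E_0\|_F$, this equals $X^{(D)}+U_DQ$ plus a remainder of norm at most $C''\beta\|E_0\|_F/\lambda$. There are finitely many count vectors, so one constant $C''$ serves them all. The error of the main term is

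$$X^{(D)}+U_DQ-X^*=B^DE_0(I-Q)+B^{D+1}E_0Q .$$

The two summands are orthogonal in the Frobenius inner product. By Assumption 1, the mean square is $(k-r)c(D)+r\,c(D+1)=k\hat c(\bar l)$. Taking $\lambda$ large proves (9).

The first inequality in (10) is Jensen's inequality. By the min–max principle, the $j$-th largest eigenvalue of $G\Lambda^{-1}G^\top$ is at most $\|G\|^2$ times the $j$-th largest eigenvalue of $\Lambda^{-1}$. A convex sequence that tends to zero is nonincreasing, so the latter eigenvalue is $1/c(l_{(j)})$. Taking reciprocals and summing gives the second inequality.

If $B$ is normal with eigenvalues $z_j$, then $c(l)=\sum_j\mu_j|z_j|^{2l}$ with all $\mu_j>0$. Its second differences are positive because $0<\rho<1$. Thus $\hat c$ is not affine on $[l_{(k)},l_{(1)}]$ when this interval has length at least $2$, and Jensen's inequality is then strict. ∎

### D. The Exact Exponent of the Static Code

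We prove (12). Label the workers from fastest to slowest and put $c_i=c(l_i)$. The speeds are distinct, so $c_i/c_{i+1}\to0$ as $T\to\infty$.

Let $W=(G\Lambda^{-1}G^\top)^{-1}$. For large $T$,

$$G\Lambda^{-1}G^\top\succeq c_k^{-1}\sum_{i\le k}g_ig_i^\top\succeq c_k^{-1}\sigma^2I .$$

So $\|W\|\le c_k/\sigma^2$, and (3) gives $\mathrm{MSE}_{\rm static}=O(c_k)$.

The columns of the decoding matrix are $h_i=Wg_i/c_i$. They satisfy $\|h_i\|\le c_k/(\sigma^2c_i)$ and $\sum_ih_ig_i^\top=I$. The decoding error is $\sum_iB^{l_i}E_0g_ih_i^\top$.

Choose a unit vector $a$ orthogonal to $g_1,\dots,g_{k-1}$. By Assumption 1, the matrices $E_0aa^\top$ and $E_0(I-aa^\top)$ are uncorrelated, and $E_0a$ has covariance $C_E$. The error is linear in $E_0$, so

$$\mathrm{MSE}_{\rm static}\ge\mathbb E\Big\|\sum_{i\ge k}(a^\top g_i)\,B^{l_i}(E_0a)\,h_i^\top\Big\|_F^2 .$$

Term $i$ has root mean square $|a^\top g_i|\,\|h_i\|\sqrt{c_i}$. For $i>k$ this is $O(c_k/\sqrt{c_i})=o(\sqrt{c_k})$. For $i=k$ it is $(1+o(1))\sqrt{c_k}$, because

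$$(a^\top g_k)h_k=a-\sum_{i>k}(a^\top g_i)h_i\longrightarrow a .$$

Hence $\mathrm{MSE}_{\rm static}\ge(1-o(1))c_k$. Since $T^{-1}\log c_k\to(2/v_{(k)})\log\rho$, equation (12) follows. ∎

### E. Proof of Theorem IV.3

*1) Counting useful products.* Ignore products that do not finish by time $T$. Number the others in order of completion; there are at most $J$ of them. Let $p(j)<j$ be the number completed at or before the start of product $j$.

**Lemma VII.3.** Let $\mathcal H_0\subseteq\mathcal H_1\subseteq\cdots$ be vector spaces, let $q_j\in\mathcal H_{p(j)}$, and put $\mathcal Q_j=\operatorname{span}(q_1,\dots,q_j)$. Suppose that $\dim\mathcal H_j=k+\dim\mathcal Q_j$ for every $j$. Call product $j$ *useful* if $q_j\notin\mathcal Q_{j-1}$. Then the number $\Delta$ of useful products is at most $k\nu T$.

*Proof.* Consider a time at which exactly $p$ products have been completed. The vectors $q_j$ of the useful products in progress lie in $\mathcal H_p$. They are linearly independent modulo $\mathcal Q_p$, which is a subspace of $\mathcal H_p$ of codimension $k$. So there are at most $k$ of them. They run on distinct workers, whose speeds sum to at most $k\nu$. The integral of this sum of speeds over $[0,T]$ equals $\Delta$. ∎

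*2) Proof of (a).* We construct $B$ while the scheme runs. Start with $\mathcal H_0$ equal to the column space of $R$, and with $V=0$.

When a vector $a_j$ is submitted, let $q_j$ be its orthogonal projection onto $\mathcal H_{p(j)}$. When product $j$ completes, do the following.

- If it is not useful, put $\mathcal H_j=\mathcal H_{j-1}$.
- If it is useful, take a unit vector $o\in\mathcal Q_j$ orthogonal to $\mathcal Q_{j-1}$. Take a unit vector $h$ orthogonal to $\mathcal H_{j-1}$ and to all vectors submitted so far. Add $ho^\top$ to $V$, and put $\mathcal H_j=\mathcal H_{j-1}+\mathbb Rh$.

In both cases return the answer $\gamma Vq_j$. The bound on $N$ leaves room for every $h$. Lemma VII.3 gives $\Delta\le k\nu T$.

Let $\mathcal H$ and $\mathcal Q$ be the final spaces. Let $O$ and $H$ have the vectors $o$ and $h$ as columns, in order of creation, so that $V=HO^\top$. Let the columns of $F$ be an orthonormal basis of the orthogonal complement of $\mathcal Q$ in $\mathcal H$, which has dimension $k$. Let $\tilde F$ have $k$ orthonormal columns orthogonal to $\mathcal H$. Define

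$$B_\pm=\gamma\,(V\pm\tilde FF^\top).$$

Both matrices have norm $\gamma$. They also agree with every answer. Indeed, $a_j-q_j$ is orthogonal to $\mathcal H$, and $q_j$ is orthogonal to the columns of $F$ and to every $o$ created after product $j$.

Each $o_t$ lies in the span of the columns of $R$ and $h_1,\dots,h_{t-1}$. So $H^\top O$ is strictly upper triangular, and $V$ is nilpotent. Put $Y=(I-\gamma V)^{-1}R$, whose columns lie in $\mathcal H$. Direct multiplication shows that the solutions for $B_\pm$ are

$$X_\pm^*=Y\pm\gamma\tilde FF^\top Y .$$

The scheme gives the same output in both cases. In one of them its error is at least $\gamma\|F^\top Y\|_F$.

The columns of $[R,H]$ and of $[F,O]$ are two orthonormal bases of $\mathcal H$. Since $V$ is nilpotent, the matrix $[R,H]^\top(I-\gamma V)[F,O]$ has determinant $\pm1$. Its lower right block is $H^\top O-\gamma I$, and the upper left block of its inverse is $F^\top Y$. By Jacobi's identity for complementary minors,

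$$|\det(F^\top Y)|=|\det(H^\top O-\gamma I)|=\gamma^\Delta .$$

The arithmetic–geometric mean inequality gives $\|F^\top Y\|_F^2\ge k\gamma^{2\Delta/k}\ge k\gamma^{2\nu T}$. This proves (a).

*3) Proof of (b).* Condition on the randomness of the scheme. Represent its vectors formally by elements of $\mathbb R[z]^k$. The inputs are the standard basis vectors, and a product with $B$ is multiplication by $z$. Let $q_j$ represent the $j$-th submitted vector, and put $\mathcal H_j=\mathbb R^k+z\mathcal Q_j$. Lemma VII.3 again gives $\Delta\le k\nu T$.

The outputs are represented by a $k\times k$ matrix polynomial $P(z)$ with columns in the final space $\mathcal H$. Since $R=(I-B)X^*$, the error is represented, as a function of the solutions, by

$$\Theta(z)=I-(1-z)P(z)=\sum_s\Theta_sz^s,\qquad\Theta(1)=I .$$

The degree of $\Theta$ is at most $J+1<N$. The first $N$ powers of the cyclic shift are orthogonal in the trace inner product. Therefore

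$$\mathrm{MSE}=\sum_s\gamma^{2s}\|\Theta_s\|_F^2=\frac1{2\pi}\int_0^{2\pi}\|\Theta(\gamma e^{\mathrm i\theta})\|_F^2\,d\theta . \tag{18}$$

We next bound the degree of $\det\Theta$. Suppose that every determinant of $k$ vectors from some space has degree at most $e$. Adjoin $zq$, where $q$ belongs to that space. By multilinearity and alternation, every determinant from the enlarged space has degree at most $e+1$.

The space $\mathcal H$ arises from $\mathbb R^k$ by $\Delta$ such steps. The space $\mathcal H+z\mathcal H$ needs $k$ more, because $z\mathcal Q\subseteq\mathcal H$ and $\mathcal Q$ has codimension $k$ in $\mathcal H$. It contains the columns of $\Theta$, so $\deg\det\Theta\le\Delta+k$.

Consequently $\varphi(\zeta)=\zeta^{\Delta+k}\det\Theta(\gamma/\zeta)$ is a polynomial, and $\varphi(\gamma)=\gamma^{\Delta+k}$. The function $|\varphi|^{2/k}$ is subharmonic, and the Poisson kernel of the unit disk at $\gamma$ is at most $(1+\gamma)/(1-\gamma)$. Using $|\det\Theta|^{2/k}\le\|\Theta\|_F^2/k$ and (18), we obtain

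$$\gamma^{2\Delta/k+2}\le\frac{1+\gamma}{1-\gamma}\cdot\frac1{2\pi}\int_0^{2\pi}|\varphi(e^{\mathrm i\theta})|^{2/k}\,d\theta\le\frac{1+\gamma}{1-\gamma}\cdot\frac{\mathrm{MSE}}k .$$

This proves (b). ∎

### F. Proof of Theorem IV.4

Use the polynomial representation of the preceding proof. Every vector of worker $i$ has degree at most $\lfloor T/v_i\rfloor$. Put $e=\lfloor T/v_{(k)}\rfloor+1$.

In case (i), $P(z)=P_0+\sum_ia_i\,p_i(z)^\top$, where $a_i\in\mathbb R^k$ is the combination used by worker $i$. In case (ii), $P(z)=P_0+\sum_ip_i(z)\,a_i^\top$, where $a_i$ lists the decoding weights of its returned vector. In both cases $P_0$ is constant and $\deg p_i\le\lfloor T/v_i\rfloor$.

Choose a unit vector $a$ orthogonal to the $a_i$ of the $k-1$ fastest workers. Put $\phi=\Theta^\top a$ in case (i), and $\phi=\Theta a$ in case (ii). Then $\phi(z)=\sum_s\phi_sz^s$ has degree at most $e$, and $\phi(1)=a$. By the Cauchy–Schwarz inequality and (18),

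$$1\le\Big(\sum_{s=0}^e\gamma^{-2s}\Big)\Big(\sum_{s=0}^e\gamma^{2s}\|\phi_s\|^2\Big)\le\frac{\gamma^{-2e}}{1-\gamma^2}\,\mathrm{MSE}.\qquad∎$$
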